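# THE PRICE OF HIDDEN CONVEXITY IN BILINEARLY COUPLED MIN-MAX PROBLEMS: DETERMINISTIC LOWER BOUNDS WITH AN ITERATED LOGARITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study min-max problems with cost $G(x)+\langle y,Px\rangle-H(y)$, where $G$ and $H$ are smooth and $H$ is $\mu$-strongly convex with condition number $\kappa$. We replace convexity of $G$ and full rank of $P$ by their consequence that the primal function is $m$-strongly convex. Let $G$ be $\rho$-weakly convex and put $r=1+\rho/m$. We prove two lower bounds on the gradients of $H$ needed by deterministic methods in high dimension, for large $r$, small $\epsilon$, and couplings of norm $\sqrt{2\mu(\rho+m)}$. The first is $\Omega(\sqrt{\kappa r}\log\frac1\epsilon)$ for $\kappa\ge60$. The second is $2^{\Omega(\log^*r)}\sqrt r\log\frac1\epsilon$ for $\kappa\ge3$, where $\log^*$ is the iterated logarithm. A recursive method uses $2^{O(\log^*r)}\sqrt{\kappa r}\log\frac1\epsilon$ such gradients. For fixed $\kappa\geq3$, the overhead over the accelerated rate is therefore $2^{\Theta(\log^*r)}$.

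***Index Terms*—** Min-max optimization, oracle lower bounds, acceleration, distributed first-order methods

## 1. INTRODUCTION AND RELATED WORK

Regression, policy evaluation and constrained optimization all lead to problems of the form

$$\min_x\max_y\ F(x,y):=G(x)+\langle y,Px\rangle-H(y).$$

In distributed applications, $G$, $P$ and $H$ are averages of data held by the nodes of a network. Qureshi and Khan [1, 2] show that gradient descent-ascent with gradient tracking converges linearly when $G$ is convex, $H$ is strongly convex and $P$ has full column rank. As in the centralized analysis of Du and Hu [3], these conditions make the primal function

$$\theta(x):=\max_yF(x,y)=G(x)+H^*(Px)$$

strongly convex. However, $\theta$ can be strongly convex even when $G$ is concave. We ask how far linear convergence extends under this hidden convexity, and at what cost.

For convex-concave costs, lower bounds appear in [4–6]. The closest work is that of Kovalev and Borodich [5], who count the three kinds of oracle calls separately. Under the assumptions of [1], their method needs only about $\sqrt\kappa\log\frac1\epsilon$ gradients of $H$, however ill-conditioned $\theta$ is. For nonconvex-strongly-concave costs, [7–9] bound the complexity of finding stationary points of a nonconvex $\theta$. Descent-ascent near a solution with positive definite primal Hessian is analyzed in [10].

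The standard way to exploit convexity of $\theta$ is an accelerated outer loop around an iterative inner solver [11, 12], which loses logarithmic factors. These factors have been removed for convex-concave costs [13, 14]. One might expect the same to be possible whenever $\theta$ is strongly convex. For deterministic methods, we show that it is not.

Our contributions, in the parameter ranges stated in the abstract, are: (i) negative curvature in $G$ multiplies the number of gradients of $H$ by $\sqrt r$, even if $G$ and $P$ are known; (ii) already for $\kappa=3$, an unbounded factor $2^{\Omega(\log^*r)}$ over $\sqrt r\log\frac1\epsilon$ is unavoidable; (iii) a recursive method loses only $2^{O(\log^*r)}$ and needs no rank condition.

Section 2 states the model, and Section 3 develops the method. Section 4 gives the theorems and analyzes the method. Section 5 constructs the hard instances, and Section 6 lists what remains open.

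## 2. PROBLEM FORMULATION

Node $i$ of a strongly connected network holds $g_i(x)+\langle y,P_ix\rangle-h_i(y)$, and $F$ is the average of these costs. We write $|\cdot|$ for the Euclidean norm. Our assumptions concern only the averages.

**Assumption 1** (Smoothness and dual convexity)**.** *$G$ is $\ell_1$-smooth, $H$ is $\ell_2$-smooth and $\mu$-strongly convex, and $P$ has operator norm at most $\sigma>0$.*

**Assumption 2** (Hidden convexity)**.** *$\theta$ is $m$-strongly convex with $m>0$, and $G+\frac\rho2|\cdot|^2$ is convex, where $0\le\rho\le\min\{\ell_1,\sigma^2/\mu\}$.*

The bound on $\rho$ loses no generality, because $G$ is $\ell_1$-smooth and $G=\theta-H^*\circ P$. Put

$$\kappa=\ell_2/\mu,\qquad r=1+\rho/m,\qquad \|(x,y)\|^2=(\rho+m)|x|^2+\mu|y|^2.$$

The setting of [1] has $\rho=0$ and $m=\sigma_{\min}(P)^2/\ell_2$.

The cost $F$ has a unique stationary point $z^*=(x^*,y^*)$, and it solves the min-max problem. An *$\epsilon$-solution* is a point $z$ with $\|z-z^*\|\le\epsilon\|z^*\|$. A query to $G$ or $H$ returns its value and gradient. Query points are arbitrary: we make no linear-span assumption. Finally, $\log^*r$ is the number of applications of $\log_2$ needed to bring $r$ to at most one.

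It suffices to study this centralized oracle. The network can simulate one call by one local evaluation per node, followed by summation and broadcast along spanning trees. Conversely, giving all nodes the same cost turns a lower bound into one on the total number of local evaluations.

## 3. ALGORITHM DEVELOPMENT

For the method and its analysis, rescale $x$ and $y$ so that $\rho+m=\mu=1$. Then $m=1/r$ and $\|\cdot\|$ is Euclidean.

For a *center* $c$, the cost $F_c=F+|x-c|^2$ is $1$-strongly convex-concave. By strong monotonicity, its saddle point $\hat z(c)=(\hat x(c),\hat y(c))$ is $2$-Lipschitz in $c$. The envelope

$$\hat\theta(c)=\min_x\{\theta(x)+|x-c|^2\}$$

is $2$-smooth and $\frac2{3r}$-strongly convex, with gradient $2(c-\hat x(c))$. Its minimizer is $x^*$, and $\hat z(x^*)=z^*$.

The method keeps a pair $(c,z)$, whose *lag* is $e=|z-\hat z(c)|$. Moving $c$ by a distance $t$ adds at most $2t$ to the lag.

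**Reducing the lag.** A *pass* is a form of gradient sliding [5, 15]. Write the stationarity operator of $F_c$ as $\nabla f_1+\nabla f_2+B$, where

$$f_1(z)=G(x)+|x-c|^2,\qquad f_2(z)=H(y),\qquad Bz=(P^\top y,-Px).$$

Let $L_1=\ell_1+2$, $L_2=\kappa$ and $\eta=1/12$. The pass builds a piecewise constant path $z(t)$ on $[0,1]$.

Each of the three terms has its own grid $0=t_0<\dots<t_S=1$. Put $\Delta_k=t_k-t_{k-1}$, let $a_k$ be the mean of the path on the $k$th interval, and let $a_0=a_{-1}$ be the initial $z$. On its $k$th interval, a term contributes the force

$$g_k+\frac{\eta}{\Delta_k}\big(z(t)-a_{k-1}\big).$$

- For $f_j$, take $S=\lceil2\sqrt{L_j/\eta}\rceil$, $t_k=(k/S)^2$ and $g_k=\nabla f_j\big(t_k^{-1}(\int_0^{t_{k-1}}z+\Delta_ka_{k-1})\big)$.
- For $B$, take $S=\lceil2\sigma/\eta\rceil$, $t_k=k/S$ and $g_k=B(2a_{k-1}-a_{k-2})$.

Define $z(t)$ by requiring the three forces to sum to zero, which is an explicit update. The pass returns $\bar z=\int_0^1z$.

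**Moving the center.** An accelerated method makes long moves, after which a logarithmic number of passes restores accuracy. We make such moves rare by nesting accelerated proximal loops [16]. Each proximal problem is solved by accumulative regularization [17], which calls the method recursively.

Algorithm 1 applies to any $f$ that equals $\hat\theta$ plus a known convex quadratic and is $L$-smooth and $L/Q$-strongly convex, with $L\ge2$. Substituting $z$ for $\hat z(c)$ gives an estimate $\tilde\nabla f$ of $\nabla f(c)$ with error at most $Le$. To *refresh* is to run $\lceil c_1\log(2Q)\rceil$ passes. Here $c_1$ and $Q_0$ are large absolute constants.

**Algorithm 1** HALVE$(f,L,Q)$, acting on $(c,z)$

1. If $Q\le Q_0$, repeat "refresh, then $c\leftarrow c-\tilde\nabla f/L$" $\lceil2Q\rceil$ times, refresh, and return.
2. Set $J=\lceil2\log_2\log_2Q\rceil$, $\lambda=2^J/L$, $S=\lceil12\sqrt{Q/2^J}\rceil$ and $x_0=v_0=c$.
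3. For $k=1,\dots,S$:
   - Move $c$ to $c_k=\frac{k-1}{k+1}x_{k-1}+\frac2{k+1}v_{k-1}$ and refresh. Set $\varphi_0=f+\frac1{2\lambda}|\cdot-c_k|^2$.
   - For $j=0,\dots,J-1$, call HALVE$(\varphi_j,2L,2^{J-j+1})$ six times, then set $\varphi_{j+1}=\varphi_j+\frac{2^j}{2\lambda}|\cdot-c|^2$ with the current $c$.
   - Set $x_k=c$, refresh, and set $v_k=v_{k-1}-\frac{\lambda k}2\tilde\nabla f$.

## 4. MAIN RESULTS AND CONVERGENCE ANALYSIS

Both lower bounds assume

$$r\ge r_0,\qquad \epsilon\le\epsilon_0,\qquad \sigma^2\ge\sigma_0^2:=2\mu(\rho+m),\tag{1}$$

where $r_0$ and $\epsilon_0$ are absolute constants. Both use the data

$$G(x)=-\tfrac\rho2|x|^2,\qquad Px=(\sigma_0x,0)\in\mathbb R^d\times\mathbb R^d,\tag{2}$$

which are known to the method. The dimension $d$ is sufficiently large in terms of $\kappa,r,\epsilon$. Note that $P$ has full column rank and equal singular values.

**Theorem 1.** *Assume (1) and $\kappa\ge60$. For every deterministic method there is a quadratic $H$, satisfying Assumptions 1 and 2 with (2), on which an $\epsilon$-solution takes $\Omega(\sqrt{\kappa r}\log\frac1\epsilon)$ queries to $H$.*

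**Theorem 2.** *Assume (1) and $\kappa\ge3$. For every deterministic method there is an $H$, satisfying Assumptions 1 and 2 with (2), on which an $\epsilon$-solution takes $\Omega(2^{c_0\log^*r}\sqrt r\log\frac1\epsilon)$ queries to $H$. Here $c_0>0$ is absolute.*

**Theorem 3.** *Under Assumptions 1 and 2, let $\epsilon\le\frac12$ and $\Gamma=2^{O(1+\log^*r)}\log\frac1\epsilon$. Repeating HALVE$(\hat\theta,2,3r)$ from $c=0$, $z=0$ finds an $\epsilon$-solution with at most*

$$\Gamma\sqrt{1+\ell_1/m},\qquad \Gamma\big(1+\sigma/\sqrt{\mu m}\big),\qquad \Gamma\sqrt{\kappa r}$$

*gradients of $G$, products with $P$ or $P^\top$, and gradients of $H$, respectively.*

In the setting of [1], Theorem 3 gives counts already attained in [5]. Apart from $\Gamma$, nonconvexity of $G$ affects only the count for $H$. Theorem 1 shows that this count is optimal within $2^{O(\log^*r)}$. For fixed $\kappa\ge3$, Theorems 2 and 3 determine it as

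$$2^{\Theta(\log^*r)}\sqrt r\,\log\tfrac1\epsilon .$$

Quadratic instances cannot prove Theorem 2. For fixed $\kappa$ and the data (2), eliminating $x$ gives a symmetric linear system whose scaled spectrum lies in $[-O(1),-\Omega(1/r)]\cup[\Omega(1),O(1)]$. Chebyshev iteration on two intervals solves it with $O(\sqrt r\log\frac1\epsilon)$ products [18].

Two lemmas give Theorem 3.

**Lemma 1.** *A pass halves the lag.*

*Proof.* Put $v=\hat z(c)$. Fix one of the three terms, let $u(t)$ be its force, and put $d_k=a_k-a_{k-1}$. Jensen's inequality on each interval gives

$$\sum_k\Delta_k\langle g_k,a_k-v\rangle\le\int_0^1\!\langle u,z-v\rangle+\frac\eta2\Big(|a_0-v|^2-|a_S-v|^2-\sum_k|d_k|^2\Big).\tag{3}$$

For $f_j$, let $\bar z_k$ be the mean of the path on $[0,t_k]$. Smoothness and convexity give

$$t_kf_j(\bar z_k)-t_{k-1}f_j(\bar z_{k-1})-\Delta_kf_j(v)\le\Delta_k\langle g_k,a_k-v\rangle+\frac{L_j\Delta_k^2}{2t_k}|d_k|^2,$$

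and $L_j\Delta_k^2/t_k\le4L_j/S^2\le\eta$.

For $B$, summation by parts gives

$$\sum_k\langle Ba_k-g_k,a_k-v\rangle=\langle Bd_S,a_S-v\rangle-\sum_k\langle Bd_{k-1},d_k\rangle .$$

After division by $S$, this is at most $\frac\eta2(|a_S-v|^2+\sum_k|d_k|^2)$. Since $B$ is skew, $S^{-1}\sum_k\langle Ba_k,a_k-v\rangle=\langle Bv,\bar z-v\rangle$.

Apply (3) to all three terms and add. The forces cancel, leaving

$$(f_1+f_2)(\bar z)-(f_1+f_2)(v)+\langle Bv,\bar z-v\rangle\le\tfrac18|a_0-v|^2.$$

As $Bv=-\nabla(f_1+f_2)(v)$, the left side is at least $\frac12|\bar z-v|^2$. □

**Lemma 2.** *Let $c^*$ minimize $f$. HALVE$(f,L,Q)$ halves $\mathcal E=|c-c^*|+e$ using $2^{O(1+\log^*Q)}\sqrt Q$ passes.*

*Proof.* Let $R$ be the initial value of $\mathcal E$. In the base case, each step takes the distance $t$ from $c^*$ to at most $(1-1/Q)t+e$. Refreshing keeps $e\le R/(20Q)$, which suffices.

Now let $Q>Q_0$ and assume the claim for the recursive calls. Their parameters are valid because $\varphi_j$ is $2L$-smooth and $2^j/\lambda$-strongly convex.

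Fix $k$. Let $p_j$ be the center when $\varphi_j$ is defined, and let $\mathcal E_j$ be the error for $\varphi_j$ at that time. Adding a quadratic centered at the current point cannot move the minimizer farther from that point. Hence $\mathcal E_j\le64^{-j}\mathcal E_0$ and $|p_J-p_j|\le4\cdot64^{-j}\mathcal E_0$. For $\varrho:=\lambda|\nabla\varphi_0(x_k)|$ we obtain

$$\varrho\le\lambda|\nabla\varphi_J(p_J)|+\sum_{j<J}2^j|p_J-p_{j+1}|\le\mathcal E_0/4 .$$

Suppose each refresh of this call leaves lag at most $e_0=R/(6QS^2)$. Strong convexity of $\varphi_0$ gives $\mathcal E_0\le|x_k-c_k|+\varrho+e_0$. Therefore

$$|\lambda\nabla f(x_k)+x_k-c_k|^2=\varrho^2\le|x_k-c_k|^2+e_0^2.\tag{4}$$

Put $A_k=\lambda k(k+1)/4$ and $V_k=2A_k(f(x_k)-f(c^*))+|v_k-c^*|^2$. If $v_k$ used the exact gradient $g=\nabla f(x_k)$, convexity and (4) would give

$$V_k-V_{k-1}\le2A_k\langle g,x_k-c_k\rangle+\lambda A_k|g|^2\le k^2e_0^2 .$$

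The gradient error moves $v_k$ by at most $Qke_0$. Thus $\sqrt{V_k}\le\sqrt{V_{k-1}}+2Qke_0$, so $V_k\le4R^2$ and

$$|x_k-c^*|\le\frac{4R}k\sqrt{Q/2^J}.$$

In particular, $x_k$ and $c_{k+1}$ lie within $4\sqrt QR$ of $c^*$. The lag after the inner loop is at most $\mathcal E_0\le|c_k-c^*|+e_0$. So the lag before each refresh is $O(\sqrt QR)$, which justifies the supposition by induction on $k$. At the end, $\mathcal E\le R/3+e_0\le R/2$.

The number of passes satisfies $T(Q)\le O(S)\big(\log Q+\sum_{j<J}T(2^{J-j+1})\big)$. Put $\gamma(Q)=\sup_{Q'\le Q}T(Q')/\sqrt{Q'}$. Summing the geometric series gives $\gamma(Q)\le O(1)\,\gamma(4\log_2^2Q)$, a recursion of depth $O(1+\log^*Q)$. □

*Proof of Theorem 3.* Initially $\mathcal E\le4\|z^*\|$, and always $\|z-z^*\|\le2\mathcal E$. So $O(\log\frac1\epsilon)$ calls suffice. In the original units, the three costs of a pass are $O(\sqrt{1+\ell_1/(rm)})$, $O(1+\sigma/\sqrt{\mu rm})$ and $O(\sqrt\kappa)$. Apply Lemma 2 and use $\rho\le\min\{\ell_1,\sigma^2/\mu\}$. □

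## 5. WORST-CASE EXAMPLES

Write $y=(u,w)$ and $H=2\mu h$. Both examples hide a convex minimization problem inside $h$.

**Lemma 3.** *Let $h$ be $\frac12$-strongly convex and $\frac\kappa2$-smooth. Suppose that*

$$\min_wh(u,w)=\tfrac12|u|^2-\Phi(u)$$

*with $\Phi$ convex, and that the minimizing $w$ has norm at most $|u|$. Then Assumptions 1 and 2 hold with (2). If $u^*$ minimizes $\Phi+\frac m{2\rho}|\cdot|^2$, every $\epsilon$-solution satisfies $|\rho x/\sigma_0-u^*|\le2\epsilon|u^*|$.*

*Proof.* The function $\min_wH(\cdot,w)$ is convex and $2\mu$-smooth. Its conjugate at $\sigma_0x$ is $H^*(Px)$, which is therefore $(\rho+m)$-strongly convex. Stationarity reads $\rho x=\sigma_0u$ and $\nabla\Phi(u)+\frac m\rho u=0$. Finally, $|y^*|^2\le2|u^*|^2$ gives $\|z^*\|^2\le2(\rho+m)|x^*|^2$. □

We use the standard resisting oracle [19, 20]. Each $h-\frac12|y|^2$ below depends on finitely many *coordinates*, which are inner products of $u$ or $w$ with orthonormal vectors. A coordinate is *discovered* by the first query at which its partial derivative is nonzero. Its vector is then chosen orthogonal to all queries so far and to all vectors already fixed. The vectors left at the end are chosen orthogonal to the output as well. For large $d$ this is always possible. Thus undiscovered coordinates vanish at every query and at the output.

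### 5.1. Condition numbers multiply

We insert a dual chain into every link of Nesterov's quadratic [21]. This device comes from the nonconvex lower bounds [7, 8].

*Proof of Theorem 1.* Let $K=\lfloor\sqrt{\kappa/15}\rfloor$ and $A=I+K^2\mathcal L$, where $\mathcal L$ is the Laplacian of the path on $K$ vertices. The vector $g=A^{-1}e_1$ is nonnegative, sums to one, and satisfies $K^2(g_j-g_{j+1})=\sum_{i>j}g_i$. It is therefore decreasing, so the last sum is at most $1-j/K$. This gives $g_1-g_K\le\frac1{2K}$ and

$$\tfrac12\le Kg_K\le1\le Kg_1\le\tfrac32.$$

Put $t=Kg_K/25$ and define $q\in(0,1)$ by $t(1-q)^2=qm/\rho$. With $w_k\in\mathbb R^K$, set

$$\begin{aligned}h={}&\tfrac12|u|^2+u_1-\tfrac{t(1-q)}2u_{2J}^2\\&+\sum_{k=1}^{2J-1}\Big[\tfrac12\langle w_k,Aw_k\rangle-\tfrac{\sqrt K}5(u_kw_{k,1}-u_{k+1}w_{k,K})+\tfrac{K(g_1-g_K)}{50}(u_k^2+u_{k+1}^2)\Big].\end{aligned}$$

The mixed terms total at most $|u||w|_A/\sqrt5$ in absolute value, where $|w|_A^2=\sum_k\langle w_k,Aw_k\rangle$. Hence $\frac12I\preceq\nabla^2h\preceq\frac32(1+4K^2)I\preceq\frac\kappa2I$, and the minimizing $w$ has norm at most $|u|$. Minimizing over $w$ gives

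$$\Phi(u)=\tfrac t2\sum_k(u_k-u_{k+1})^2+\tfrac{t(1-q)}2u_{2J}^2-u_1,$$

so $u_k^*$ is proportional to $q^k$.

The Hessian is tridiagonal in the order $u_1,w_1,u_2,w_2,\dots$, so each query discovers at most one coordinate. After $JK$ queries, $u_{J+1},\dots,u_{2J}$ are undiscovered, and the error is at least $q^J|u^*|/\sqrt2$. Since $1-q\le\sqrt{50/(r-1)}$, this exceeds $2\epsilon|u^*|$ for some $J=\Omega(\sqrt r\log\frac1\epsilon)$. □

### 5.2. The iterated logarithm

The starting point is a smoothed maximum of affine pieces [19, 22]. We use two chains of pieces, $A$ and $B$, whose relative height is set by a coordinate called a dial. To finish chain $A$, a method must turn the dial through a long range.

A method that turns the dial gradually explores both chains at once. We make this expensive by placing a lock in the variable $w$ at every dial position. A method that jumps must instead explore parts of chain $B$ separately, and the adversary makes those parts difficult. This gains a constant factor, which we compound by recursion.

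Fix a small absolute constant $\delta>0$ and an integer $I\ge10$. Constants in $O(\cdot)$ below depend on neither, until $\delta$ is fixed after (7).

**Parameters.** Start with $N_0=C_0=2^I$, $D_0=2^{I+1}$ and $U_0=0$. For $i=1,\dots,I$, put

$$V_i=U_{i-1}+103,\qquad l_i=\lceil2^{I+12}V_iC_{i-1}\rceil,$$

and let $M_i\ge\delta^{-4l_i}$ be a multiple of four, the least one if $i<I$. Then put

$$N_i=1.4M_iN_{i-1},\qquad C_i=1.2M_iC_{i-1},\qquad D_i=M_iD_{i-1}+2,$$

$$l_i'=\lceil2^{I+1}C_i\rceil,\qquad K_i=\delta^{-2l_i'},\qquad U_i=U_{i-1}+(2K_i+1)D_{i-1}.$$

We have $\sum_i1/M_i<1$. The product $N_ID_I$ will be of order $r$, while $C_I$ will count queries. Since $1.2^2/1.4>1.028$,

$$C_I^2\ge\tfrac12(1.02)^IN_ID_I.\tag{5}$$

**Blocks.** A block is a maximum of affine pieces in its own $u$-coordinates. A level-0 block is $\max_{0\le j<N_0}(-u_j-2j)$. Its coordinates are called *leaves*, and $u_0$ is its *head*.

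For level $i$, write $M=M_i$ and $D=D_{i-1}$. The block has a new head leaf $u_0$ and a *dial* $s$, with *reading* $k=s/(4D\sqrt M)$. It has children $A_a$ for $0\le a<M$ and $B_b$ for $0\le b<5M/4$, all of level $i-1$ and on disjoint coordinates. Its value is

$$X=\max\Big\{-u_0,\ -2+\max\big\{-4Dk,\ \max_a(A_a-aD),\ \max_b(B_b+(k-b)D)\big\}\Big\}.$$

The adversary may *prune* a child $B_b$, leaving only its head piece. It will retain at most $M/4$ of them unpruned. Leaves removed by pruning no longer count as leaves. Every block has two properties.

**(P1)** *If some leaf is at most $1$, then $X>-D_i$.*

This is immediate at level 0 and for the head, and follows by induction for a leaf of $A_a$. For a leaf of $B_b$, use

$$\tfrac15(-4Dk)+\tfrac45\big(B_b+(k-b)D\big)>-\tfrac45(b+1)D\ge-MD.$$

**(P2)** *All pieces are nonpositive at the origin, and all have slope at most $-1$ along a common vector $v$ with $|v|^2\le N_i$.*

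At level 0, take all ones. At level $i$, take $u_0=1$, $s=\sqrt M$, the children's vectors on the $A_a$, and $5/4$ times their vectors on the $B_b$. Then

$$|v|^2\le1+M+MN_{i-1}+\tfrac{25}{16}\big(\tfrac M4N_{i-1}+\tfrac{5M}4\big)\le N_i .$$

**Stages.** A stage consists of a level-$I$ block $X$ and two further $u$-coordinates, the input and output *ports* $\alpha,\beta$. Put

$$f=\max\Big\{0,\ \tfrac\alpha{\sqrt{N_I}}-1+\max\big\{X,\,-D_I-\tfrac\beta{\sqrt{N_I}}\big\}\Big\},\qquad \phi(p)=\min_{p'}\big\{f(p')+\tfrac12|p-p'|^2\big\}.$$

Let $\bar p$ be the minimizing point. The function $\phi$ is convex and $1$-smooth. Its gradient $p-\bar p$ is a convex combination of the gradients of the pieces active at $\bar p$. Consequently $|\nabla\phi|\le2$, and the leaf entries of $\nabla\phi$ are nonpositive with absolute sum at most one. A level-$i$ dial entry is at most $1/\sqrt{M_i}$ in absolute value.

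**Locks.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. A *lock* of length $l$ has its own coordinates $w_1,\dots,w_l$, the last being its *key*. It also has two smooth $[0,1]$-valued functions of one dial, a *drive* $\chi$ and a *test* $\tilde\chi$.

Every block of level $i\ge1$ carries the following locks, regardless of pruning.

- For each $j\in\{1,\dots,M_i\}$ there is a *cell lock* of length $l_i$. Its test is $1$ for $|k-j|\le0.5$ and $0$ for $|k-j|\ge0.7$. Its drive is $1$ for $|k-j|\le0.7$ and $0$ for $|k-j|\ge0.9$. Both are translates of fixed functions.
- There is one *fence* of length $l_i'$, with drive $\psi(k/K_i)$ and test $\psi(k/K_i-1)$.

Drives and tests vanish near $k=0$, and a drive is $1$ wherever its test is positive. With $\omega_j=\delta^{-2(l-j)}$, the energy of a lock is

$$-\chi\sum_{j=1}^l\omega_j^2\,\psi\Big(\frac{w_{j-1}}{\omega_{j-1}}\Big)\frac{\sin(\delta(w_j/\omega_j-1))}{\delta},\tag{6}$$

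where the factor $\psi$ is omitted for $j=1$. Let $E$ be the total energy of the locks of a stage.

The sum in (6) has size $O(\omega_1^2/\delta)$, gradient $O(\omega_1)$, and a tridiagonal Hessian of norm $O(\delta)$. By the choice of $M_i$ and $K_i$, the first two derivatives of $\chi$ in $s$ are $O(\delta^2/\omega_1)$ and $O(\delta^4/\omega_1^2)$. At most three drives of a block are nonzero at once, and locks of different blocks share no coordinate. Hence $E$ is $O(\delta)$-smooth.

It follows that $E_*=\min_w\{\frac12|w|^2+E\}$ is $O(\delta)$-smooth, and that the minimizer $w^*$ is an $O(\delta)$-Lipschitz function of the dials vanishing at zero. The function $E_*$ is a sum of functions of single dials, each zero near the origin. If a drive equals $1$, then $w_j=\omega_j$ is stationary for that lock, so its key equals $1$ at $w^*$.

**The gate.** Let $R$ be the vector with one entry $\tilde\chi\cdot(1-\psi(\text{key}))$ for each lock of the stage. Let $\mathcal T$ replace every leaf $t$ by $t\,\psi(t^2)$ and leave other coordinates unchanged. Define

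$$g=1-\psi(|R|^2),\qquad \Psi=g\,\phi+(1-g)\,\phi\circ\mathcal T .$$

At $w^*$ we have $R=0$, so $\Psi=\phi$ nearby. If some lock has test $1$ and key $0$, then $\Psi=\phi\circ\mathcal T$ nearby, which has zero derivative in every vanishing leaf.

Each coordinate affects at most three entries of $R$ locally, and $g$ varies only where $|R|\le1$. So the first two derivatives of $g$ are $O(1)$. The bounds on $\nabla\phi$ give $|\phi-\phi\circ\mathcal T|\le1$, and show that $\nabla(\phi\circ\mathcal T)$ is $O(1)$ and $O(1)$-Lipschitz. Therefore $\Psi$ is $O(1)$-smooth.

**The instance.** Take stages $j=0,\dots,J-1$, where stage $j$ has ports $\beta_j,\beta_{j+1}$ and shares no other coordinate. Set

$$h(y)=\tfrac12|y|^2+\frac{2\delta\beta_0}{\sqrt{N_I}}+\sum_{j<J}25^{-j}\,(E-E_*-\delta\Psi)_j(5^jy).\tag{7}$$

Fix $\delta$ so small that $h-\frac12|y|^2$ is $\frac12$-smooth and $|w^*|\le|u|$. The rescaled points $w^*$ are stationary for $h(u,\cdot)$, so they minimize it. Lemma 3 thus applies for every $\kappa\ge3$, with the convex function

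$$\Phi(u)=\delta\Big(\sum_{j<J}25^{-j}\phi_j(5^ju)-\frac{2\beta_0}{\sqrt{N_I}}\Big).$$

**The adversary.** A block *starts* when its head is discovered and is *complete* when all its leaves are. Its *life* is the interval of queries between these events, both included. When $B_b$ starts, its *lead* is $b$ minus the number of its $A$-siblings completed before that query. The adversary retains $B_b$ exactly when the lead lies in $\{1,\dots,M/4\}$ and no earlier $B$-sibling had that lead. Any $B$-child that never starts is pruned at the end.

The next lemma shows that this strategy is consistent. Stages are always viewed in their rescaled coordinates.

**Lemma 4.** *The following hold throughout the interaction.*

*(a) No answer depends on a pruning decision that has not yet been made.*

*(b) A level-0 block yields at most one leaf per query. The child $A_{a+1}$ starts only after $A_a$ is complete, and likewise for the $B_b$. A stage yields nothing before its input port is discovered, and yields its output port only after its block is complete.*

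*(c) A lock yields its coordinates in order, at most one per query. It does so only when its drive is nonzero, and only after its block has started.*

*(d) If a query discovers a leaf, that leaf's piece is active at $\bar p$. Moreover, every lock of the stage whose test equals $1$ had its key discovered earlier.*

*Proof.* We use induction on the queries. Undiscovered coordinates vanish at both $p$ and $\mathcal Tp$, so the following applies to either point.

At the minimizing point, an undiscovered leaf lies in $[0,1]$. An undiscovered level-$i$ dial contributes at most $1/M_i$ to any piece. In an unstarted block, the head piece is therefore at least $-1$, while every other piece is at most $-2+\sum_i1/M_i<-1$. Those other pieces are inactive, and deleting them changes neither $\phi$ nor $\nabla\phi$ at the query. The locks of the block vanish near the query. This proves (a), and shows that the head is the first coordinate of a block to be discovered.

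If $A_a$ is incomplete, (P1) gives $A_a-aD>-(a+1)D$. This exceeds the head piece of every later $A$-sibling. The same comparison handles the $B_b$, the leaves at level 0, and the output port. At the origin of a stage only the zero piece is active. This proves (b).

Part (c) follows from (6), because $\psi$ vanishes near zero. For the same reason, the gate never reveals a key. Part (d) follows from the definition of $\Psi$. □

**Lemma 5.** *The life of a completed level-$I$ block contains at least $C_I/2$ queries.*

*Proof.* Call an unpruned block of level $i\ge1$ *slow* if its life contains at least $2^{I+1}C_i$ queries. Let $W(X)$ be the sum of $C_{\mathrm{level}(Y)}$ over the slow blocks $Y$ contained in $X$, including $X$ itself.

For each completed unpruned block $X$ of level $i$, we construct a set $\mathcal Q(X)$ of queries with

$$|\mathcal Q(X)|+W(X)\ge C_i.\tag{8}$$

Every query in $\mathcal Q(X)$ will discover a leaf of $X$ and satisfy $X(\bar p)\le U_i$.

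At level 0, take the $N_0$ discovering queries. If $X$ is slow, take the empty set. Now suppose $X$ is not slow. Write $M=M_i$, $D=D_{i-1}$ and $V=V_i$, and let $k,\bar k$ be the readings at $p,\bar p$. They differ by at most one.

*Few locks are opened.* Call a cell *open* if its key is discovered during the life of $X$. A query drives at most two cell locks of $X$, so at most $2^{I+2}C_i/l_i$ cells are open. The key of the fence is not discovered during this life. By Lemma 4(d), every query discovering a leaf of $X$ has $k<2K_i$. Also, an integer nearest to $k$ is either an open cell or lies outside $\{1,\dots,M\}$.

*Many children are retained.* When $A_{M-1}$ starts, its head piece is active, so the inner maximum in $X$ is at most $-(M-1)D$. The dial piece then gives $\bar k\ge(M-1)/4$. By (P1), any incomplete $B_b$ satisfies $\bar k-b-1<-(M-1)$, so $b>5M/4-9/4$. Hence $B_{5M/4-3}$ is already complete, and its lead was at least $M/4-2$. The first lead is nonpositive, and successive leads increase by at most one. So at least $M/4-2$ of the $B_b$ are retained.

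*Few of them overlap an $A$-child.* Suppose a query lies in both $\mathcal Q(A_a)$ and $\mathcal Q(B_b)$. Both children have active pieces, so

$$A_a-aD=B_b+(\bar k-b)D .$$

Both children have values in $(-D,U_{i-1}]$. An integer $j$ nearest to $k$ therefore satisfies $|j-(b-a)|\le U_{i-1}+3$.

The $B_b$ have disjoint lives, so at most $M/100$ of them see more than $100$ of the $A_a$ completed. For any other overlapping $B_b$, the lead is within $V$ of $j$. Since $V\le M/100$, we have $j\le M$. Thus the lead is at most $V$ or is within $V$ of an open cell. Retained children have distinct leads, so the number that overlap is at most

$$\frac M{100}+V+(2V+1)\frac{2^{I+2}C_i}{l_i}\le\frac{3M}{100}.$$

At least $M/5$ retained $B$-children therefore overlap no $A$-child. Let $\mathcal Q(X)$ be the union of their sets and those of all $M$ children $A_a$. This union is disjoint, so (8) follows from $C_i=1.2MC_{i-1}$. The bound $\bar k\le2K_i+1$ gives $X(\bar p)\le U_i$.

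Finally, a block has at most two live children at any query, so fewer than $2^{I+1}$ blocks of a stage are live at once. The life of the top block is thus at least $W(X)$. It is also at least $|\mathcal Q(X)|$, and (8) finishes the proof. □

*Proof of Theorem 2.* Write $N=N_I$, $D=D_I$ and $\nu=m/(\delta\rho)$. With minimal $M_i$, each level adds a bounded number of exponentiations to the parameters, so $\log^*(ND)=O(I)$. For large $r$, we can therefore choose $I=\Omega(\log^*r)$ and then enlarge $M_I$ until

$$\tfrac1{100}\le\nu ND\le\tfrac1{20}.$$

The point $u^*$ minimizes $\Phi/\delta+\frac\nu2|u|^2$. Since $\phi\ge0=\phi(0)$, comparison with the origin gives $|u^*|\le4/(\nu\sqrt N)\le400D\sqrt N$. We claim that

$$\beta_j^*\ge5^{1-j}D\sqrt N\qquad(0\le j\le J).\tag{9}$$

As $0\le\partial_\alpha\phi\le1/\sqrt N$, stationarity gives $\nu\beta_0^*\ge1/\sqrt N$, which proves the case $j=0$.

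Assume (9) for $j$ and multiply the coordinates of stage $j$ by $5^j$. Then $\alpha\ge5D\sqrt N$. Suppose, for a contradiction, that $\beta<D\sqrt N$. The output piece is then positive at $\bar p$, so the zero piece is inactive. Let $\pi$ be the weight of the output piece in $\nabla\phi$. Stationarity in $\beta$, including the next stage if there is one, gives

$$\pi\le\tfrac15+\nu ND\le\tfrac14 .$$

The remaining weight multiplies a subgradient $\xi$ of $X$ at $\bar p$, and $|\xi|^2\ge1/N$ by (P2). By stationarity, the block coordinates of $\bar p$ equal $-(1+1/\nu)(1-\pi)\xi$. All pieces are nonpositive at the origin, so

$$X(\bar p)\le-\frac{3}{4\nu N}\le-15D .$$

But $X$ is active, so comparison with the output piece gives $X(\bar p)\ge-2D-1$. This contradiction proves (9).

If $\beta_J$ is undiscovered, the error of the output is at least $5^{-J}|u^*|/80$. Choose the largest $J$ for which this exceeds $2\epsilon|u^*|$. By Lemmas 3 and 4, an $\epsilon$-solution requires completing all $J=\Omega(\log\frac1\epsilon)$ stages in succession. By Lemma 5 and (5), this takes at least

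$$\tfrac12JC_I=\Omega\big(1.02^{I/2}\sqrt r\,\log\tfrac1\epsilon\big)$$

queries. □

## 6. CONCLUSION

For smooth bilinearly coupled costs with strongly convex $H$, a linear rate is attainable whenever the primal function is strongly convex. Under (1) and in high dimension, deterministic methods pay for nonconvexity of $G$ with a factor $\sqrt r$ in gradients of $H$. For fixed $\kappa\ge3$, a further factor $2^{\Theta(\log^*r)}$ is both necessary and sufficient. That factor grows too slowly to matter numerically, but it rules out a deterministic method with the exact accelerated rate.

We have not determined the constant in its exponent, nor whether the two lower bounds multiply when $\kappa$ grows with $r$. Our adversary adapts to the method, so the randomized complexity also remains open.

## 7. REFERENCES

[1] M. I. Qureshi and U. A. Khan, "A distributed first-order optimization method for strongly concave-convex saddle-point problems," in *IEEE CAMSAP*, 2023.

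[2] M. I. Qureshi and U. A. Khan, "Distributed saddle point problems for strongly concave-convex functions," *IEEE Trans. Signal Inf. Process. Netw.*, 2023, arXiv:2202.05812.

[3] S. S. Du and W. Hu, "Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity," in *AISTATS*, 2019.

[4] J. Zhang, M. Hong, and S. Zhang, "On lower iteration complexity bounds for the convex concave saddle point problems," *Math. Program.*, 2022.

[5] D. Kovalev and E. Borodich, "On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms," arXiv:2411.14601.

[6] N. T. Nguyen, I. Dorofeev, I. Podlipnova, Y. Dorn, and A. Gasnikov, "Complexity of multiblock convex-concave saddle-point problems with general smooth coupling," arXiv:2610.12656.

[7] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, and N. He, "The complexity of nonconvex-strongly-concave minimax optimization," in *UAI*, 2021.

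[8] H. Li, Y. Tian, J. Zhang, and A. Jadbabaie, "Complexity lower bounds for nonconvex-strongly-concave min-max optimization," in *NeurIPS*, 2021.

[9] W. Wu et al., "Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization," arXiv:2610.00229.

[10] H. Li, F. Farnia, S. Das, and A. Jadbabaie, "On convergence of gradient descent ascent: A tight local analysis," in *ICML*, 2022.

[11] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," in *NeurIPS*, 2015.

[12] T. Lin, C. Jin, and M. I. Jordan, "Near-optimal algorithms for minimax optimization," in *COLT*, 2020.

[13] D. Kovalev and A. Gasnikov, "The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization," in *NeurIPS*, 2022.

[14] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "RECAPP: Crafting a more efficient catalyst for convex optimization," in *ICML*, 2022.

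[15] G. Lan, "Gradient sliding for composite optimization," *Math. Program.*, 2016.

[16] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM J. Optim.*, 2013.

[17] G. Lan, Y. Ouyang, and Z. Zhang, "Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization," arXiv:2310.12139.

[18] A. Greenbaum, *Iterative Methods for Solving Linear Systems*, SIAM, 1997.

[19] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[20] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[21] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[22] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, 2015.
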